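\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\KL}{\mathrm{D_{KL}}}
\newcommand{\BF}{\mathrm{BF}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ys}{y^\star}
\newcommand{\yb}{\bar y}
\newcommand{\ts}{\theta^\star}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\title{Outcome Recovery in Prediction Markets:\\
A Short Proof of Bayes Factor Separation and Posterior Consistency\\
with an Exact Condition on the Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

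\begin{document}
\maketitle

\begin{abstract}
The prices and volumes of a prediction market carry noisy evidence about the event being traded. Madrigal-Cianci, Monsalve Maya and Breakey model this evidence by a mixture of latent trader types. Their main theorem says that the log Bayes factor of the true outcome grows at the rate of a Kullback--Leibler (KL) projection gap, so that the posterior is consistent when the gap stays positive. We give a proof of a few lines: replace the log-likelihood by its mean inside the marginal likelihood, then apply Markov's inequality to the prior.

The argument also determines when the theorem is true. Its printed assumption on the prior is weaker than the one its proof uses, and we give a Gaussian example that meets every printed assumption while the posterior converges to the wrong outcome. We prove both conclusions under a condition weaker than the one used in the original proof, and give a necessary and sufficient condition for the stated Bayes factor rate. The printed assumption does suffice for equicontinuous models, including the Gaussian latent-type model with bounded volumes and a known activation threshold.
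\end{abstract}

\section{Introduction}
\label{sec:intro}

A prediction market records the trades of people who know different amounts about an event, and some of whom may wish to mislead. An observer who sees only prices and volumes would like to know whether a long enough record reveals the outcome. \citet{mmb2026}, henceforth MMB, pose this as a Bayesian inverse problem for a binary outcome \(Y\), with trader behavior described by a nuisance parameter \(\theta\).

Their answer is expressed through a gap \(\delta_T\), the smallest KL divergence per period from the true law of the first \(T\) price increments to a law available under the wrong outcome. Theorem~4.2 of MMB states that the log Bayes factor in favor of the truth is \(T\delta_T+o(T)\) almost surely. Their Theorem~4.3 deduces posterior consistency when \(\liminf\delta_T>0\). This pair of statements is the main theorem that we reprove here.

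The idea is to remove the randomness before estimating any integral. A uniform error in the exponent passes unchanged through an integral against the prior. The log Bayes factor is therefore within \(o(T)\) of a deterministic number, and that number can be read off directly.

\subsection{Contributions}

\paragraph{A short proof.} One two-sided estimate and Markov's inequality give the Bayes factor rate for both values of the true outcome (Theorem~\ref{thm:main}). Consistency follows at once (Theorem~\ref{thm:consistency}). The proof invokes no result of MMB and no general theorem on posterior convergence.

\paragraph{The exact scope of the theorem.} MMB assume that certain sets have positive prior mass at each fixed horizon. Their proof uses a lower bound on this mass that is uniform in the horizon. With only the former, both conclusions are false (Proposition~\ref{prop:counter}), so the literal statement cannot be proved. We prove both conclusions whenever the mass decays subexponentially, which includes the uniform bound. Theorem~\ref{thm:main} also characterizes every instance of the printed assumptions in which the Bayes factor rate is correct.

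\paragraph{Checkable hypotheses.} We show that the printed prior assumption is enough for equicontinuous models (Proposition~\ref{prop:equi}). We also obtain the positive gap in MMB's Gaussian model from the sign of a single increment, with an explicit constant (Proposition~\ref{prop:gap}).

\subsection{Paper Organization}

Section~\ref{sec:related} discusses earlier arguments, and Section~\ref{sec:model} fixes the model. Section~\ref{sec:theory} contains the whole proof of the main theorem. Section~\ref{sec:validation} examines its hypotheses and is not needed for that proof. Section~\ref{sec:discussion} lists limitations. Two supporting calculations are in Appendix~\ref{app:proofs}.

\section{Background and Related Work}
\label{sec:related}

We draw on three lines of work: inference from market data, the asymptotics of Bayes factors, and deterministic approximations to marginal likelihoods.

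\subsection{Prediction Markets and Inverse Problems}

\citet{wolfers2004} survey the forecasting record of prediction markets, and \citet{manski2006} explains why a price need not equal the mean belief of traders. MMB treat the price path as data for a Bayesian inverse problem in the sense of \citet{stuart2010}. Their Appendix~A.2.1 is the closest earlier proof of the theorem considered here. It bounds each marginal likelihood above by a random supremum, and below by a random infimum over a set of near-maximizers. It then relates the population suprema to \(\delta_T\) and combines four one-sided estimates under a common error budget.

Our proof replaces these steps by one estimate whose error does not involve the prior. The underlying fact, that \(u\mapsto\log\int e^u\,d\Pi\) is \(1\)-Lipschitz in the supremum norm, is standard. MMB themselves use it to compare two observed histories in their stability theorem (Theorem~4.4). We use it to compare a log-likelihood with its mean.

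\subsection{Posterior Consistency and Bayes Factors}

Prior mass on KL neighborhoods goes back to \citet{schwartz1965}, and concentration at KL minimizers to \citet{berk1966}. \citet{walker2004} obtain Bayes factor rates for i.i.d.\ data. \citet{chatterjee2020} give a short derivation for dependent data, which rests on the posterior convergence theorem of \citet{shalizi2009}. \citet{miller2021} proves concentration of generalized posteriors by Schwartz's method when the normalized log-likelihood converges pointwise. Prior mass conditions that depend on the sample size are customary for non-identically distributed data \citep{ghosal2007}.

The results of Chatterjee et al.\ and of Miller assume a limiting divergence or loss function. None need exist for an arbitrary volume sequence, so we work at each horizon separately.

\subsection{Deterministic Marginal Likelihoods}

The integral \(\int e^{-T\,\mathrm{KL}}\,d\Pi\) has a long history. \citet{bala1997} calls it the \emph{razor} of a model and compares it with the marginal likelihood through asymptotic expansions for smooth i.i.d.\ families. \citet{haussler1997} use it to bound cumulative risk. \citet{zhang2006} calls its normalized negative logarithm the \emph{Bayesian resolvability} and bounds this by the prior mass of a KL ball.

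We borrow both the integral and that bound. Our contribution is their use to shorten and correct the proof of MMB's theorem, and we claim no new inequality.

\section{Model and Bayesian Formulation}
\label{sec:model}

\subsection{Observed History and Mixture Likelihood}

The outcome \(Y\in\{0,1\}\) has prior probability \(\Pbb(Y=1)=\pi_0\in(0,1)\). Volumes \(v_1,v_2,\ldots\ge0\) form a fixed sequence. The history \(H_T\) supplies the increments \(\Delta X_1,\dots,\Delta X_T\) of the log-odds of the price. Given \(Y=y\) and \(\theta\in\Theta\), these are independent, and \(\Delta X_t\) has density \(f_y(\cdot\mid v_t,\theta)\), where
\[
f_y(x\mid v,\theta)=\sum_{k=1}^{J}\frac{\rho_k(v;\theta)}{s_k(v;\theta)}\,
g_k\!\left(\frac{x-m_{k,y}(v;\theta)}{s_k(v;\theta)}\right).
\]
Type \(k\) has weight \(\rho_k\), drift \(m_{k,y}\), scale \(s_k\) and noise density \(g_k\). All these functions are measurable.

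\begin{example}[The Gaussian latent-type model of MMB]
\label{ex:gaussian}
There are three types. The informed, noise and manipulative types have respective laws
\[
\cN\!\left((2y-1)\mu_1(1-e^{-\lambda_1v}),\ \frac{\sigma_1^2}{1+\kappa_1v}\right),
\qquad \cN(0,\sigma_2^2),
\qquad -(2y-1)\mu_3\mathbf 1\{v>\tau_3\}+\sigma_3t_\nu .
\]
Here \(\mu_1,\mu_3,\lambda_1,\kappa_1,\tau_3\ge0\) and \(\sigma_k>0\), and \(t_\nu\) is a Student variable. The softmax gate is \(\rho_k\propto\omega_k\exp(\gamma_{k,0}+\gamma_{k,1}\log(1+v))\), with \(\omega\) a probability vector.
\end{example}

\subsection{Prior and Posterior}

Let \(\Pi\) be the prior on \(\Theta\), and put
\[
\ell_{y,T}(\theta):=\sum_{t=1}^T\log f_y(\Delta X_t\mid v_t,\theta),
\qquad
m_y(H_T):=\int_\Theta e^{\ell_{y,T}(\theta)}\,\Pi(d\theta),
\qquad
\BF_T:=\frac{m_1(H_T)}{m_0(H_T)}.
\]
Fix the true pair \((\ys,\ts)\) and write \(\yb:=1-\ys\). Expectations and almost sure statements refer to the law of the increments under this pair. The evidence per period in favor of the truth is
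\[
S_T:=\frac1T\log\frac{m_{\ys}(H_T)}{m_{\yb}(H_T)}=\frac{2\ys-1}{T}\log\BF_T .
\]
By Bayes' rule,
\begin{equation}
\frac{\Pbb(Y=\yb\mid H_T)}{\Pbb(Y=\ys\mid H_T)}=\frac{\Pbb(Y=\yb)}{\Pbb(Y=\ys)}\,e^{-TS_T}.
\label{eq:odds}
\end{equation}

\section{Inverse-Problem Analysis: Separation and Consistency}
\label{sec:theory}

\subsection{KL Projections and Prior Costs}

Let \(P^{(T)}_{y,\theta}\) be the law of the first \(T\) increments under \((y,\theta)\). We assume that each \(\ell_{y,T}(\theta)\) is integrable, as MMB's envelope assumption ensures. With \(\Lambda^\star_T:=T^{-1}\Ebb\,\ell_{\ys,T}(\ts)\), define
\begin{equation}
D_{y,T}(\theta):=\frac1T\KL\!\left(P^{(T)}_{\ys,\ts}\,\middle\|\,P^{(T)}_{y,\theta}\right)
=\Lambda^\star_T-\frac1T\Ebb\,\ell_{y,T}(\theta),
\qquad
K_{y,T}:=\inf_{\theta\in\Theta}D_{y,T}(\theta).
\label{eq:D}
\end{equation}
Then \(K_{\ys,T}=0\), and the gap is \(\delta_T:=K_{\yb,T}\).

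\begin{definition}[Prior cost]
The prior cost of outcome \(y\) at horizon \(T\) is the deterministic number
\[
r_{y,T}:=-\frac1T\log\int_\Theta e^{-T(D_{y,T}(\theta)-K_{y,T})}\,\Pi(d\theta).
\]
\end{definition}

The integrand lies in \((0,1]\), so \(0\le r_{y,T}<\infty\). The cost measures how much is lost by averaging over the prior instead of choosing the best parameter.

\subsection{Regularity Conditions}

The first condition is Assumption~4.4 of MMB.

\begin{assumption}[Uniform law of large numbers]
\label{ass:ulln}
Almost surely,
\[
a_T:=\max_{y\in\{0,1\}}\ \sup_{\theta\in\Theta}\ \frac1T\bigl|\ell_{y,T}(\theta)-\Ebb\,\ell_{y,T}(\theta)\bigr|\longrightarrow0 .
\]
\end{assumption}

The second concerns the sets \(\Theta_{y,T}(\epsilon):=\{\theta:D_{y,T}(\theta)\le K_{y,T}+\epsilon\}\).

\begin{assumption}[Subexponential KL support]
\label{ass:prior}
For each \(y\in\{0,1\}\) and \(\epsilon>0\), we have \(T^{-1}\log\Pi(\Theta_{y,T}(\epsilon))\to0\).
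\end{assumption}

\begin{remark}[Relation to the assumptions of MMB]
\label{rem:versions}
Assumption~4.3 of MMB asks only that
\begin{equation}
\Pi(\Theta_{y,T}(\epsilon))>0\qquad\text{for all }y,\ \epsilon>0\text{ and }T.
\label{eq:printed}
\end{equation}
Steps~1 and~3 of their proof use instead that
\begin{equation}
\liminf_{T\to\infty}\Pi(\Theta_{y,T}(\epsilon))>0\qquad\text{for all }y\text{ and }\epsilon>0.
\label{eq:used}
\end{equation}
Condition \eqref{eq:used} implies Assumption~\ref{ass:prior}, whereas \eqref{eq:printed} does not. MMB also assume that \(\Theta\) is compact, that the log-densities are continuous in \(\theta\), and that they have an integrable envelope. Apart from integrability, we need none of this.
\end{remark}

\subsection{Bayes Factor Separation}

The conclusion of MMB's Theorem~4.2, for either value of \(\ys\), is \eqref{eq:rate} below.

\begin{theorem}[Bayes factor separation]
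\label{thm:main}
Under Assumption~\ref{ass:ulln}, the statement
\begin{equation}
S_T-\delta_T\longrightarrow0\qquad\text{almost surely}
\label{eq:rate}
\end{equation}
holds if and only if \(r_{\ys,T}-r_{\yb,T}\to0\). In particular, it holds under Assumption~\ref{ass:prior}.
\end{theorem}

\begin{proof}
By \eqref{eq:D}, the exponent \(\ell_{y,T}(\theta)\) is within \(Ta_T\) of \(T\Lambda_T^\star-TD_{y,T}(\theta)\) for every \(\theta\). Exponentiating and integrating against \(\Pi\) shows that \(T^{-1}\log m_y(H_T)\) is within \(a_T\) of \(\Lambda^\star_T-K_{y,T}-r_{y,T}\). Subtracting the two outcomes gives
\begin{equation}
\bigl|S_T-(\delta_T-r_{\ys,T}+r_{\yb,T})\bigr|\le2a_T ,
\label{eq:key}
\end{equation}
which proves the equivalence. Markov's inequality gives \(e^{-T\epsilon}\,\Pi(\Theta_{y,T}(\epsilon))\le e^{-Tr_{y,T}}\), that is,
\begin{equation}
0\le r_{y,T}\le\epsilon-\frac1T\log\Pi(\Theta_{y,T}(\epsilon)).
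\label{eq:markov}
\end{equation}
As \(\epsilon>0\) is arbitrary, Assumption~\ref{ass:prior} makes both costs tend to zero.
\end{proof}

When \(\liminf\delta_T>0\), statement \eqref{eq:rate} gives the linear growth of \(|\log\BF_T|\) with which MMB's Theorem~4.2 ends.

\subsection{Posterior Consistency}

\begin{theorem}[Consistency for the outcome]
\label{thm:consistency}
Suppose that Assumption~\ref{ass:ulln} holds, and that Assumption~\ref{ass:prior} holds for \(y=\ys\). Then almost surely
\[
\Pbb(Y\ne\ys\mid H_T)\le e^{-T\delta_T+o(T)}.
\]
In particular, \(\liminf\delta_T>0\) implies \(\Pbb(Y=\ys\mid H_T)\to1\) almost surely.
\end{theorem}

\begin{proof}
By \eqref{eq:key} and \eqref{eq:markov}, \(S_T\ge\delta_T-r_{\ys,T}-2a_T=\delta_T-o(1)\). Insert this in \eqref{eq:odds}.
\end{proof}

\begin{remark}[Arbitrary priors]
Under Assumption~\ref{ass:ulln} alone, put \(c:=\liminf(\delta_T-r_{\ys,T}+r_{\yb,T})\). By \eqref{eq:odds} and \eqref{eq:key}, the posterior error decays exponentially if and only if \(c>0\). If \(c<0\), the posterior of the true outcome tends to zero along a subsequence. Thus consistency is decided except on the boundary \(c=0\).
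\end{remark}

\section{Validation of the Hypotheses}
\label{sec:validation}

\subsection{Fixed-Horizon Support Is Not Enough}

The following market has a single type, which is informed and Gaussian. Its prior is uniform and its gap is constant.

\begin{proposition}[Failure of the printed statement]
\label{prop:counter}
Let \(\Theta=[0,1]\), let \(\Pi\) be uniform, and let \(v_t=e^{t^2}\). Take
\[
f_0(\cdot\mid v,\theta)=\cN(0,1),\qquad f_1(\cdot\mid v,\theta)=\cN(3-2e^{-\theta v},1),\qquad(\ys,\ts)=(1,0).
\]
Then Assumptions~3.1 and 4.1--4.4 of MMB hold, and \(\delta_T=1/2\) for all \(T\). Nevertheless, almost surely \(T^{-1}\log\BF_T\to-3/2\) and \(\Pbb(Y=1\mid H_T)\to0\).
\end{proposition}

The true drift is \(1\). Under the true outcome, all but a superexponentially small part of the prior predicts a drift near \(3\) in most periods. The wrong outcome predicts \(0\), which is closer. Appendix~\ref{app:counter} gives the proof.

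\subsection{When Fixed-Horizon Support Suffices}

\begin{proposition}[Equicontinuous models]
\label{prop:equi}
If \(\Theta\) is a compact metric space and the functions \(D_{y,T}\) are equicontinuous on it, then \eqref{eq:printed} implies \eqref{eq:used}.
\end{proposition}

\begin{proof}
Cover \(\Theta\) by finitely many open sets on each of which every \(D_{y,T}\) oscillates by at most \(\epsilon/2\). Let \(b>0\) be the least nonzero prior mass among these sets. Since \(\Theta_{y,T}(\epsilon/2)\) has positive mass, it meets a member of the cover of nonzero mass. That member lies inside \(\Theta_{y,T}(\epsilon)\). Hence \(\Pi(\Theta_{y,T}(\epsilon))\ge b\) for every \(T\).
\end{proof}

For such models, Theorems~\ref{thm:main} and~\ref{thm:consistency} prove MMB's Theorems~4.2 and~4.3 under the printed assumptions. Appendix~\ref{app:gaussian} verifies equicontinuity in Example~\ref{ex:gaussian} for bounded volumes and a known threshold.

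\subsection{A Positive Gap in the Gaussian Model}

Theorem~4.1 of MMB supplies the remaining hypothesis, \(\liminf\delta_T>0\). Its proof uses compactness and a minimum over periods, which leaves the dependence of the constant on \(T\) uncontrolled. The following version has an explicit constant and allows any gate. We write \(\Phi\) for the standard normal distribution function.

\begin{proposition}[Separation by signs]
\label{prop:gap}
In Example~\ref{ex:gaussian}, let \(\underline\rho,\underline m,\overline\sigma>0\), and let \(I_T\subseteq\{1,\dots,T\}\) be a set of periods \(t\) at which
\[
\rho_1(v_t;\ts)\ge\underline\rho,\qquad
|m_{1,1}(v_t;\ts)-m_{1,0}(v_t;\ts)|\ge\underline m,\qquad
s_1(v_t;\ts)\le\overline\sigma,
\]
and \(m_{3,y}(v_t;\theta)=0\) for all \(y\) and \(\theta\). Then
\[
\delta_T\ge\frac{|I_T|}{T}\,2\beta^2,
\qquad\text{where}\quad
\beta:=\underline\rho\left(\Phi\Bigl(\frac{\underline m}{2\overline\sigma}\Bigr)-\frac12\right)>0 .
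\]
\end{proposition}

\begin{proof}
Fix \(t\in I_T\) and consider the event \(A=\{(2\ys-1)\Delta X_t>0\}\). Every component is symmetric about its drift. Under \((\yb,\theta)\), each drift is zero or points away from \(A\), so \(A\) has probability at most \(1/2\). Under the truth, the informed component gives \(A\) probability at least \(\Phi(\underline m/(2\overline\sigma))\), and the others give it \(1/2\). Its total probability is thus at least \(1/2+\beta\). Pinsker's inequality \(\KL(P\|Q)\ge2(P(A)-Q(A))^2\) \citep[Lemma~2.5]{tsybakov2009} bounds the divergence at period \(t\) below by \(2\beta^2\), for every \(\theta\). Divergences of independent increments are nonnegative and add, so the claim follows by summing over \(I_T\).
\end{proof}

\section{Discussion}
\label{sec:discussion}

Inequality \eqref{eq:key} splits the evidence in a market history into three parts: the gap, the difference of two prior costs, and a sampling error. Each hypothesis of the main theorem controls one part. This separation shortens the proof and shows what must be assumed of the prior.

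There are two limitations. Like MMB, we take the uniform law of large numbers as a hypothesis, to be checked for a given model and volume sequence. Also, \eqref{eq:key} holds at every horizon, but turning it into a probability bound requires a tail estimate for \(a_T\). We make no claim about the finite-sample bound in MMB's Proposition~4.2.

Independence plays no part in the proofs of Section~\ref{sec:theory}. They apply unchanged to serially dependent increments when \(\ell_{y,T}\) denotes the joint log-density. For markets with volatility clustering, the remaining task is therefore to verify the hypotheses.

\appendix
\part*{Appendix}

\section{Proofs and Supporting Results}
\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:counter}}
\label{app:counter}

\begin{proof}
Write \(\Delta X_t=1+Z_t\) with \(Z_t\) i.i.d.\ standard normal, and put \(b_t(\theta):=2(1-e^{-\theta v_t})\). This sequence lies in \([0,2]\) and is nondecreasing in \(t\). The drift under \((1,\theta)\) is \(1+b_t(\theta)\), so
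\[
D_{0,T}(\theta)=\frac12,\qquad D_{1,T}(\theta)=\frac1{2T}\sum_{t=1}^Tb_t(\theta)^2 .
\]
In particular, \(\delta_T=1/2\) and \(r_{0,T}=0\).

\paragraph{Step 1: Assumptions 3.1 and 4.1--4.3 of MMB.}
The increments are independent, \(\Theta\) is compact, and the log-densities are continuous in \(\theta\). Their absolute values are at most \(\frac12\log(2\pi)+\frac12(|x|+3)^2\), which is integrable under \(\cN(1,1)\). The set \(\Theta_{0,T}(\epsilon)\) is all of \(\Theta\). The set \(\Theta_{1,T}(\epsilon)\) contains a neighborhood of \(0\) in \(\Theta\), since \(D_{1,T}\) is continuous and vanishes there. Thus \eqref{eq:printed} holds.

\paragraph{Step 2: The uniform law of large numbers.}
Let \(U_s:=Z_1+\dots+Z_s\) and \(Q_T:=\frac12\sum_{t\le T}(Z_t^2-1)\). Then
\[
\ell_{0,T}-\Ebb\,\ell_{0,T}=-Q_T-U_T,
\qquad
\ell_{1,T}(\theta)-\Ebb\,\ell_{1,T}(\theta)=-Q_T+\sum_{t=1}^Tb_t(\theta)Z_t .
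\]
With \(b_0=U_0=0\), summation by parts and monotonicity give, for every \(\theta\),
\[
\Bigl|\sum_{t=1}^Tb_tZ_t\Bigr|
=\Bigl|\sum_{s=1}^T(b_s-b_{s-1})(U_T-U_{s-1})\Bigr|
\le4\max_{s\le T}|U_s| .
\]
By the strong law, \(Q_T\) and \(\max_{s\le T}|U_s|\) are \(o(T)\) almost surely. Hence \(a_T\to0\).

\paragraph{Step 3: The prior cost of the true outcome.}
Let \(n:=\lceil T^{2/3}\rceil\). If \(\theta\ge Te^{-n^2}\), then \(\theta v_t\ge T\) for all \(t\ge n\), and so
\[
TD_{1,T}(\theta)\ge2(T-n)(1-e^{-T})^2=2T-o(T).
\]
The remaining parameters have prior mass at most \(Te^{-T^{4/3}}\). Since also \(0\le D_{1,T}\le2\),
\[
e^{-2T}\le e^{-Tr_{1,T}}\le Te^{-T^{4/3}}+e^{-2T+o(T)}.
\]
Therefore \(r_{1,T}\to2\). Now \eqref{eq:key} gives \(S_T\to\frac12-2=-\frac32\), and \eqref{eq:odds} gives \(\Pbb(Y=1\mid H_T)\to0\).
\end{proof}

\subsection{Equicontinuity in the Gaussian latent-type model}
\label{app:gaussian}

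\begin{proposition}
In Example~\ref{ex:gaussian} with the softmax gate, suppose that \(\Theta\) is compact, that \(\sigma_1,\sigma_2,\sigma_3>0\) and \(\nu>2\) throughout \(\Theta\), that \(\tau_3\) is fixed, and that \(V:=\sup_tv_t<\infty\). Then the functions \(D_{y,T}\) are equicontinuous.
\end{proposition}

\begin{proof}
Replace \(\mathbf 1\{v>\tau_3\}\) by a free variable \(j\in\{0,1\}\). For each \(x\), the density \(f_y(x\mid v,j,\theta)\) is positive and continuous on the compact set \([0,V]\times\{0,1\}\times\Theta\). On this set the drifts are bounded, the scales lie between positive constants, and \(\nu\) lies in a compact subset of \((2,\infty)\). Hence, for some constant \(C\),
\[
|\log f_y(x\mid v,j,\theta)|\le C(1+x^2),
\qquad
f_{\ys}(x\mid v,j,\ts)\le C(1+|x|)^{-\nu^\star-1}.
\]
The first bound holds for each component and therefore for their convex combination. The product of the two bounds is integrable because \(\nu^\star>2\). By dominated convergence,
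\[
(v,j,\theta)\longmapsto\KL\bigl(f_{\ys}(\cdot\mid v,j,\ts)\,\big\|\,f_y(\cdot\mid v,j,\theta)\bigr)
\]
is continuous on the compact set, and hence uniformly continuous. Each \(D_{y,T}(\theta)\) averages this function over the points \((v_t,\mathbf 1\{v_t>\tau_3\},\theta)\) with \(t\le T\). All the \(D_{y,T}\) therefore share one modulus of continuity.
\end{proof}

\end{document}
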